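# On Near Optimality of Finite-State Controllers for Average Cost POMDP with General State Spaces

Claude

*Autonomous unpublished manuscript*

We study the average cost criterion for partially observable Markov decision processes (POMDP) whose state, observation, and control spaces may all be infinite. Yu and Bertsekas showed that if the state space is finite and the optimal liminf average cost is constant, then one finite-history controller is $\epsilon$-optimal for all initial distributions. We prove this for weakly continuous models with a compact state space, and, under a drift condition, with a Polish state space and unbounded costs. No filter stability, mixing, or continuity in the control is assumed. The controller obtained is a finite-state controller (FSC), and it can be chosen deterministic when the transition probabilities have densities. The result follows from a minimax theorem: FSCs can guarantee, up to any $\epsilon$, the optimal cost of a least favorable initial distribution. We also remove the constant cost assumption for a class of compact models that includes every finite POMDP, extending a theorem of Chatterjee, Saona, and Ziliotto. Examples show the role of each hypothesis of the first result.

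*Key words:* partially observable Markov decision processes; general state spaces; finite-state controllers; average cost criterion; minimax theorem

*MSC2020 subject classification:* Primary: 93E20, 90C40; secondary: 93C41, 49J35

## 1. Introduction.

**1.1. Average cost POMDP.** The model is a discrete-time POMDP with states $S_t$ and observations $Y_t$ in Polish spaces $\mathcal S$ and $\mathcal Y$, and controls $U_t$ in a Borel space $\mathcal U$. The pair $(S_{t+1},Y_{t+1})$ is drawn from a Borel kernel $Q(ds',dy\mid S_t,U_t)$. The cost per stage is a Borel function $g:\mathcal S\times\mathcal U\to[0,\infty)$; any cost that is bounded below can be put in this form.

A policy is a sequence of Borel kernels that draw $U_t$ given the history $H_t=(U_0,Y_1,\dots,U_{t-1},Y_t)$. We write $\Pi$ for the set of policies and $\pi[h]$ for the continuation of $\pi$ after a history $h$. The set $\mathcal P(\mathcal S)$ of state distributions carries the weak topology, and $\xi(f)=\int f\,d\xi$. A policy $\pi$ and an initial distribution $\xi$ determine a law $\mathbb P_\xi^\pi$ with expectation $E_\xi^\pi$, and the costs

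$$J_k^\pi(\xi)=E_\xi^\pi\Big\{\sum_{t=0}^{k-1}g(S_t,U_t)\Big\},\qquad J_-^\pi(\xi)=\liminf_{k\to\infty}\frac{J_k^\pi(\xi)}k,\qquad J_+^\pi(\xi)=\limsup_{k\to\infty}\frac{J_k^\pi(\xi)}k .$$

We write $s$ in place of $\xi$ for the point mass at $s$. The infima of $J_\pm^\pi(\xi)$ over all policies and over deterministic policies are denoted by $J_\pm^*(\xi)$ and $\bar J_\pm^*(\xi)$, respectively.

Put $P_uf(s)=\int f(s')\,Q(ds',dy\mid s,u)$. We fix a Borel disintegration

$$\int Q(ds',dy\mid s,u)\,\xi(ds)=q(dy\mid\xi,u)\,\phi(\xi,u,y)(ds'),$$

so that $\phi$ is the Bayes update. For the standard measurability facts used below, see Bertsekas and Shreve [1].

Our main theorem uses two assumptions. We abbreviate "upper semicontinuous" to u.s.c.

ASSUMPTION 1.1. *For each fixed $u$, the map $s\mapsto Q(\cdot\mid s,u)$ is weakly continuous and $g(\cdot,u)$ is u.s.c.*

ASSUMPTION 1.2. *There are a function $W:\mathcal S\to[0,\infty)$ with compact sublevel sets, a number $\rho\in[0,1)$, and nonnegative numbers $C$ and $b_u$, $u\in\mathcal U$, such that each $P_uW$ is u.s.c. and, for all $s$ and $u$,*

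$$g(s,u)+P_uW(s)\le\rho W(s)+b_u,\tag{1}$$

$$P_uW(s)\le\rho W(s)+C\,(1+g(s,u)).\tag{2}$$

The initial distributions considered are those in $\mathcal P_W=\{\xi:\xi(W)<\infty\}$. *When $\mathcal S$ is compact, Assumption 1.1 implies Assumption 1.2 with $W=0$, and then $\mathcal P_W=\mathcal P(\mathcal S)$.*

We call the POMDP *dominated* if for each $u$ there is a probability measure $\nu_u$ on $\mathcal S\times\mathcal Y$ such that $Q(\cdot\mid s,u)\ll\nu_u$ for all $s$. Every POMDP with countably many states is dominated.

Suppose, as is usual, that $Y_{t+1}$ is generated from $(S_{t+1},U_t)$ by an observation kernel. Then $Q$ is weakly continuous in $s$ if the state and observation kernels both are. It is also weakly continuous if the state kernel is continuous in total variation and the observation kernel is arbitrary. In the second case the POMDP is dominated.

For a noncompact illustration, take Euclidean spaces, independent i.i.d. noise sequences, and

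$$S_{t+1}=f(S_t,U_t)+w_t,\qquad Y_t=h(S_t)+w'_t,\qquad g(s,u)=|s|^2+|u|^2 .$$

Suppose that $f$ and $h$ are continuous, $|f(s,u)|\le a|s|+b(1+|u|)$ with $a<1$, and $E|w_t|^2<\infty$. Both assumptions then hold with $W$ a large multiple of $|s|^2$. The model is dominated if $w_t$ has a density.

**1.2. FSCs and restart controllers.** An FSC has finitely many internal states, each carrying one control. It applies the control of its current internal state $Z_t$, and it draws $Z_{t+1}$ with probabilities that are time-independent Borel functions of $(Z_t,Y_{t+1})$. It is *deterministic* if $Z_0$ and all transitions are nonrandom. A deterministic FSC is thus a finite automaton that uses finitely many controls and reads the observations through a finite partition of $\mathcal Y$.

We build FSCs from finite decision trees, which we call *plans*. The only 0-plan is the empty one. A $(k+1)$-plan

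$$\tau=\big(u;(\psi_i,\tau_i)_{i\le n}\big)$$

consists of a control $u$, Borel functions $\psi_i:\mathcal Y\to[0,1]$ with sum 1, and $k$-plans $\tau_i$. It applies $u$ and, on observing $y$, continues with $\tau_i$ with probability $\psi_i(y)$. A plan is *continuous* if the functions $\psi_i$ at all its nodes are continuous, and *deterministic* if they are all indicator functions.

A *restart controller* of period $k$ is given by finitely many $k$-plans and a probability vector on them. At each of the times $0,k,2k,\dots$ it discards the past, draws one of the plans, and executes it. It is deterministic if it repeats a single deterministic plan. A restart controller is an FSC whose internal states are the nodes of its plans.

As usual, we identify a controller that randomizes internally with the equivalent policy in $\Pi$. For a restart controller, this policy depends only on $t$ modulo $k$ and on the history since the last restart. It is therefore also a finite-history controller of the kind constructed by Yu and Bertsekas [16].

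**1.3. Scope of the paper.** Yu and Bertsekas [16, Theorem 2.1] assume that $\mathcal S$ is finite and $J_-^*$ is constant. They prove that $J_-^*=J_+^*=\bar J_-^*=\bar J_+^*$ and that one deterministic finite-history controller is $\epsilon$-optimal for all $\xi$. This controller is an FSC when $\mathcal Y$ and $\mathcal U$ are finite. Their proof bounds a nonnegative concave function on the simplex by a multiple of its value at an interior point, and the multiple grows with the number of states.

Two lines of work are closest to ours. For finite POMDP, Rosenberg et al. [11] proved the existence of the uniform value, which gives $J_-^*=J_+^*$ in general, and Venel and Ziliotto [15] showed that deterministic policies suffice. Chatterjee et al. [3] then proved that every finite POMDP has, for each given $\xi$, an $\epsilon$-optimal deterministic FSC.

For infinite state spaces, Borkar and Budhiraja [2], Stettner [14], and Demirci et al. [4] solve the average cost optimality equation under coupling, positivity, and contraction conditions, respectively. Demirci et al. obtain near-optimal finite-window policies on compact state spaces by adding filter stability to their contraction condition. They also point out that the argument of [16] depends crucially on finiteness of the state space.

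We prove the following.

1. The theorem of [16] holds on general state spaces under Assumptions 1.1 and 1.2, with a controller that is an FSC and is deterministic if the POMDP is dominated (Corollary 2.1). More generally, whether or not $J_-^*$ is constant, Theorem 2.1 gives
$$\inf_{\pi\text{ an FSC}}\ \sup_{\xi\in\mathcal P_W}J_+^\pi(\xi)\;=\;\min_{\pi\in\Pi}\ \sup_{\xi\in\mathcal P_W}J_+^\pi(\xi)\;=\;\max_{\xi\in\mathcal P_W}J_-^*(\xi).\tag{3}$$

2. The theorem of [3] holds for compact models that are continuous in total variation and whose states fall into finitely many classes according to the null sets of their transition laws. For these models, near-optimal FSCs independent of $\xi$ exist if and only if $J_-^*$ is affine (Theorem 2.2).

The first result is the main one. Its proof does not need the transition kernel of the beliefs to be continuous, which can fail under weak continuity (Feinberg et al. [6]). The proof of the second builds on the methods of [15] and [3].

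Both results are proved in §2. In §3 we give an application, and we show that none of constant cost, continuity, drift, and domination can be omitted from Corollary 2.1. Open questions are collected in §4.

## 2. Main results.

Assumptions 1.1 and 1.2 are in force through Corollary 2.1. We first show that continuous plans suffice over a finite horizon, and we study the growth rate $\lambda$ of their worst-case cost. We then show that some initial distribution forces an average cost of at least $\lambda$ (Proposition 2.1), and that restart controllers guarantee $\lambda+\epsilon$ (Propositions 2.2 and 2.3). The second result is proved at the end of the section.

It is convenient to charge $W$ as a terminal cost. For a policy $\pi$, put

$$\alpha_k^\pi(s)=J_k^\pi(s)+E_s^\pi W(S_k)-W(s).$$

Write $\alpha_\tau$ for this function when the first $k$ stages follow a $k$-plan $\tau$. These functions correspond to the $\alpha$-vectors of Smallwood and Sondik [12].

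Let $r_u=g(\cdot,u)+P_uW-W$. This function is u.s.c., because $W$ is lower semicontinuous. The empty plan has $\alpha_\tau=0$, and for $\tau=(u;(\psi_i,\tau_i)_{i\le n})$,

$$\alpha_\tau(s)=r_u(s)+\int\sum_i\psi_i(y)\,\alpha_{\tau_i}(s')\,Q(ds',dy\mid s,u).\tag{4}$$

By (1) and induction, every $k$-plan with $k\ge1$ satisfies

$$-W\le\alpha_\tau\le B-(1-\rho)W,\tag{5}$$

where $B$ is $k$ times the largest $b_u$ among its controls. If $\tau'\tau$ denotes a $j$-plan $\tau'$ followed by $\tau$, then

$$\alpha_{\tau'\tau}(s)=\alpha_{\tau'}(s)+E_s^{\tau'}\alpha_\tau(S_j).\tag{6}$$

For a continuous plan, $\alpha_\tau$ is u.s.c. Indeed, by induction the integrand in (4) is u.s.c. and bounded above, so the portmanteau theorem applies. Whenever $\tau$ is nonempty and $\alpha_\tau$ is u.s.c.,

$$\{\xi\in\mathcal P(\mathcal S):\xi(\alpha_\tau)\ge a\}\ \text{ is a compact subset of }\mathcal P_W\text{ for every real }a.\tag{7}$$

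The set is closed by the portmanteau theorem. It is tight because (5) bounds $\xi(W)$ on it.

Define

$$v_k(\xi)=\inf\{\xi(\alpha_\tau):\tau\text{ a continuous }k\text{-plan}\},\qquad M_k=\sup_{\xi\in\mathcal P(\mathcal S)}v_k(\xi).$$

For $k\ge1$, the superlevel sets of $v_k$ are compact subsets of $\mathcal P_W$ by (7). Together with (5), this shows that $M_k$ is finite and attained.

The first lemma says that nothing is lost by using finitely many controls and continuous branching. Approximation by continuous policies has been used to obtain upper semicontinuity in other control problems; see Yüksel and Linder [17].

LEMMA 2.1. *For all $k\ge0$, $\pi\in\Pi$, and $\xi\in\mathcal P_W$, we have $\xi(\alpha_k^\pi)\ge v_k(\xi)$.*

PROOF. The case $k=0$ is trivial. Assume the claim for $k$. Fix $\xi\in\mathcal P_W$ and $u$, and write $q=q(\cdot\mid\xi,u)$ and $\phi_y=\phi(\xi,u,y)$. By (1), $\int\phi_y(W)\,q(dy)=\xi(P_uW)<\infty$. We first show that

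$$v_{k+1}(\xi)\le\xi(r_u)+\int v_k(\phi_y)\,q(dy).\tag{8}$$

The space $\mathcal P(\mathcal S)$ is second countable. Hence, for each rational $a$, the union of the open sets $\{\zeta:\zeta(\alpha_\tau)<a\}$ over continuous $k$-plans is a union of countably many of them. So there are continuous $k$-plans $\tau_1,\tau_2,\dots$ with $v_k(\zeta)=\inf_i\zeta(\alpha_{\tau_i})$ for all $\zeta$.

The functions $f_i(y)=\phi_y(\alpha_{\tau_i})$ are $q$-integrable and are at least $-\phi_y(W)$. Given $\delta>0$, monotone convergence yields $n$ such that

$$\int\min_{i\le n}f_i\,dq\le\int v_k(\phi_y)\,q(dy)+\delta.$$

Partition $\mathcal Y$ into Borel sets $A_1,\dots,A_n$ so that $f_i$ attains the minimum on $A_i$. By regularity of finite measures, there are closed sets $A_i'\subset A_i$ such that the $q$-integral of $\sum_{i\le n}|f_i|$ outside $\bigcup_iA'_i$ is at most $\delta$. These closed sets are disjoint, so there is a continuous partition of unity $\psi_1,\dots,\psi_n$ with $\psi_i=1$ on $A'_i$. By (4), the continuous plan $\tau=(u;(\psi_i,\tau_i)_{i\le n})$ satisfies

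$$\xi(\alpha_\tau)=\xi(r_u)+\int\sum_i\psi_if_i\,dq\le\xi(r_u)+\int v_k(\phi_y)\,q(dy)+3\delta .$$

This proves (8).

Conditioning on $(U_0,Y_1)$ shows that $\xi(\alpha_{k+1}^\pi)$ is the average, over the first control $u$ of $\pi$, of

$$\xi(r_u)+\int\phi_y\big(\alpha_k^{\pi[u,y]}\big)\,q(dy).$$

Here $\phi_y\in\mathcal P_W$ for $q$-almost every $y$. By the induction hypothesis and (8), this expression is at least $v_{k+1}(\xi)$ for every $u$. $\square$

The next lemma takes the place of the interior point argument of [16]. It is an instance of the minimax theorem of Fan [5], and we include the short proof.

LEMMA 2.2. *For every $k\ge1$ and $\delta>0$, there are continuous $k$-plans $\tau_1,\dots,\tau_n$ and a probability vector $p$ such that*

$$\sum_ip_i\,\alpha_{\tau_i}(s)\le M_k+\delta,\qquad\forall s\in\mathcal S.$$

PROOF. As $\tau$ ranges over continuous $k$-plans, the compact sets $\{\xi:\xi(\alpha_\tau)\ge M_k+\delta\}$ have empty intersection. So do finitely many of them, say those of $\tau_1,\dots,\tau_n$. The convex set $\{(\xi(\alpha_{\tau_i}))_{i\le n}:\xi\in\mathcal P_W\}$ is then disjoint from the orthant $[M_k+\delta,\infty)^n$.

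A hyperplane separating these two sets has a nonnegative normal, which we scale to a probability vector $p$. Thus $\sum_ip_i\,\xi(\alpha_{\tau_i})\le M_k+\delta$ on $\mathcal P_W$. Take $\xi$ to be a point mass. $\square$

LEMMA 2.3. *For $j,k\ge1$ and $\xi\in\mathcal P_W$, we have $v_{j+k}(\xi)\le v_j(\xi)+M_k$. Consequently, the limit*

$$\lambda=\lim_{k\to\infty}M_k/k$$

*exists and lies in $[0,\infty)$.*

PROOF. Let $\tau'$ be a continuous $j$-plan, and take $\tau_i$ and $p$ from Lemma 2.2. The plans $\tau'\tau_i$ are continuous, so by (6),

$$v_{j+k}(\xi)\le\sum_ip_i\,\xi(\alpha_{\tau'\tau_i})\le\xi(\alpha_{\tau'})+M_k+\delta .$$

This proves the inequality, and hence $M_{j+k}\le M_j+M_k$. The limit exists by subadditivity. It is nonnegative because $M_k\ge-W(s)$ for any fixed $s$. $\square$

The distribution that attains $M_k$ depends on $k$. A priori, each initial distribution could be costly only up to some finite horizon, and $\lambda$ would then say nothing about $J_-^*$. The key step is that a single distribution is costly at all horizons. Statements of this type go back to Kohlberg and Neyman [9], and Gaubert and Vigeral [7] prove one for dynamic programming operators acting on the continuous functions on a compact space. Our functions $v_k$ are only semicontinuous, so we argue directly.

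PROPOSITION 2.1. *There exists $\xi^*\in\mathcal P_W$ such that $v_k(\xi^*)\ge k\lambda$ for all $k\ge1$. Moreover, $J_-^*(\xi^*)\ge\lambda$.*

PROOF. Suppose there is no such $\xi^*$. Then the compact sets $\{v_j\ge ja\}$, for $j\ge1$ and $a<\lambda$, have empty intersection. So do finitely many of them. Hence there are an integer $m$ and a number $a<\lambda$ such that every $\xi$ satisfies $v_j(\xi)<ja$ for some $j\in\{1,\dots,m\}$.

For $k>m$, apply this to a maximizer of $v_k$. Lemma 2.3 gives

$$M_k-ka\le\max_{1\le j\le m}\big(M_{k-j}-(k-j)a\big).$$

By induction, $M_k-ka$ is bounded above. This forces $\lambda\le a$, a contradiction.

For the second claim, let $\pi$ satisfy $J_-^\pi(\xi^*)<\infty$. Put $J_k=J_k^\pi(\xi^*)$ and $w_t=E_{\xi^*}^\pi W(S_t)$. By (2), $w_{t+1}\le\rho w_t+C(1+J_{t+1}-J_t)$, and therefore

$$\sum_{t=0}^kw_t\le\frac{w_0+Ck+CJ_k}{1-\rho}.$$

Take a sequence of $k$ along which $J_k/k\to J_-^\pi(\xi^*)$. Along it, the right-hand side is at most $C'k$ for some constant $C'$.

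Fix $\delta\in(0,1)$. The interval $[(1-\delta)k,k]$ contains at least $\delta k$ integers, so one of them, say $j$, has $w_j\le C'/\delta$. By Lemma 2.1 and the nonnegativity of $\lambda$, $g$, and $W$,

$$(1-\delta)k\lambda\le j\lambda\le v_j(\xi^*)\le J_j+w_j\le J_k+C'/\delta .$$

Divide by $k$, let $k\to\infty$ along the sequence, and then let $\delta\to0$. This gives $\lambda\le J_-^\pi(\xi^*)$. $\square$

For the matching upper bound, we repeat a finite-horizon rule, as in [16].

PROPOSITION 2.2. *For every $\epsilon>0$, there is a restart controller $\pi$, of some period $k$, such that*

$$J_t^\pi(\xi)\le\xi(W)+(t+k)(\lambda+\epsilon),\qquad\forall t\ge1,\ \xi\in\mathcal P_W.\tag{9}$$

*There is also a policy $\pi^*$ with $J_+^{\pi^*}\le\lambda$ on $\mathcal P_W$.*

PROOF. Choose $k$ with $M_k+1\le k(\lambda+\epsilon)$. Lemma 2.2 gives continuous $k$-plans and a probability vector with

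$$\sum_ip_i\,\alpha_{\tau_i}\le k(\lambda+\epsilon).\tag{10}$$

For the corresponding restart controller $\pi$, this says that $J_k^\pi(s)+E_s^\pi W(S_k)\le W(s)+k(\lambda+\epsilon)$ for all $s$. Summing over $n$ periods gives $J_{nk}^\pi(\xi)\le\xi(W)+nk(\lambda+\epsilon)$. Since $g\ge0$, (9) follows on taking $n=\lceil t/k\rceil$.

Let $\pi^*$ use in succession the mixtures of Lemma 2.2 for $k=1,2,\dots$, with $\delta=1$. At time $t_n=n(n+1)/2$, the same summation gives

$$J_{t_n}^{\pi^*}(\xi)\le\xi(W)+\sum_{k\le n}(M_k+1)=\lambda t_n+o(t_n).$$

The claim follows because $t_{n+1}/t_n\to1$. $\square$

We turn to deterministic controllers. It is easy to fix the random choices so as to suit one initial distribution. The difficulty is to fix a finite list of choices that suits every initial state.

Fix $\epsilon>0$ and a mixture of continuous plans satisfying (10), and put $K=k(\lambda+\epsilon)>0$. All the randomization in one period can be drawn in advance as a *seed* $x=(i,\theta_1,\dots,\theta_k)$. The components are independent, $i$ has law $p$, and each $\theta_t$ is uniform on $(0,1)$. The controller uses $\tau_i$. At the $t$th node visited, it takes the branch $l$ for which

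$$\Psi_{l-1}(y)<\theta_t\le\Psi_l(y),\qquad\text{where }\Psi_l=\psi_1+\dots+\psi_l .$$

Each seed $x$ thus defines a deterministic $k$-plan. Its function $\alpha_x(s)$ is jointly Borel in $(x,s)$, satisfies (5) with a constant $B\ge0$ independent of $x$, and has mean over $x$ at most $K$.

Let $\omega=(x_0,x_1,\dots)$ be an i.i.d. sequence of seeds, with law $\mathbf P$, and let $T$ be the left shift. Let $\pi_\omega$ be the deterministic policy that executes the plans of $x_0,x_1,\dots$ in turn. Put $A_n^\omega=\alpha_{nk}^{\pi_\omega}$. By (6),

$$A_n^\omega(s)=E_s^{\pi_\omega}\sum_{j<n}\alpha_{x_j}(S_{jk})\le nB.\tag{11}$$

LEMMA 2.4. *Let $\nu\in\mathcal P(\mathcal S)$. For $\mathbf P$-almost every $\omega$, we have*

$$\limsup_{n\to\infty}\ \xi(A_n^\omega)/n\le K\qquad\text{for all }\xi\ll\nu .$$

PROOF. Let $R=B/(1-\rho)$ and $\hat\alpha_x=\alpha_x1_{\{W\le R\}}$. By (5), $\hat\alpha_x\ge\alpha_x$ and $-R\le\hat\alpha_x\le B$. The mean of $\hat\alpha_x(s)$ over $x$ is at most $K$ for every $s$.

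Draw $S_0$ from $\nu$, independently of $\omega$, and run $\pi_\omega$. The seed $x_j$ is independent of the earlier seeds and of the states and observations up to time $jk$. The strong law for bounded martingale differences gives, almost surely,

$$\limsup_{n\to\infty}\frac1n\sum_{j<n}\hat\alpha_{x_j}(S_{jk})\le K .$$

By Fubini's theorem, (11), and the reverse Fatou lemma, almost every $\omega$ satisfies $\limsup_nA_n^\omega(s)/n\le K$ for $\nu$-almost every $s$. Since $A_n^\omega/n\le B$, a second application of the reverse Fatou lemma proves the claim. $\square$

Under domination, the state distribution after one period is absolutely continuous with respect to a fixed measure, so Lemma 2.4 covers all initial distributions at once. Compactness then makes the bound uniform. The argument is in the spirit of the random semiuniform ergodic theorem (see Jäger and Keller [8]), and its last step is the segment decomposition familiar from proofs of the subadditive ergodic theorem (Steele [13]).

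PROPOSITION 2.3. *If the POMDP is dominated, the restart controller in Proposition 2.2 can be chosen deterministic.*

PROOF. Average the measures $\nu_u$ over the finitely many controls used in (10), and let $\nu^{\mathcal S}$ and $\nu^{\mathcal Y}$ be the marginals of this average.

We first restore semicontinuity. There are finitely many functions $\Psi_l$, and for all but countably many $\theta$ the closed sets $\{\Psi_l=\theta\}$ are all $\nu^{\mathcal Y}$-null. Delete the null set of seeds that have an exceptional component $\theta_t$. For the remaining seeds, the branch taken at any node is locally constant in $y$ outside a closed $\nu^{\mathcal Y}$-null set.

So if the functions $\alpha_{\tau_i}$ in (4) are u.s.c., the integrand there agrees with its u.s.c. envelope $Q(\cdot\mid s,u)$-almost everywhere, for every $s$. The integral is therefore u.s.c. in $s$. By induction, every $A_n^\omega$ is u.s.c., and (7) applies to it.

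Put $K'=K+k\epsilon$ and

$$D_m=\big\{\omega:\text{ some }\xi\in\mathcal P_W\text{ satisfies }\xi(A_l^\omega)\ge lK'\text{ for }l=1,\dots,m\big\}.$$

These sets decrease with $m$. They are projections of Borel sets, hence universally measurable. We claim that $\mathbf P(D_m)\to0$.

Let $\omega\in\bigcap_mD_m$. By (7), one $\xi$ satisfies $\xi(A_l^\omega)\ge lK'$ for all $l$. Let $\xi'$ be the law of $S_k$ under $\xi$ and $\pi_\omega$. Then $\xi'\ll\nu^{\mathcal S}$, and by (6),

$$\xi'(A_l^{T\omega})\ge(l+1)K'-B\qquad\text{for all }l .$$

Since $K'>K$, the sequence $T\omega$ lies in the exceptional null set of Lemma 2.4 for $\nu^{\mathcal S}$. As $T$ preserves $\mathbf P$, the claim follows.

Now fix $\omega$, $s$, and $n\ge m$. Let $\zeta_j\in\mathcal P_W$ be the law of $S_{jk}$ under $\mathbb P_s^{\pi_\omega}$, and put $a_j=\zeta_j(\alpha_{x_j})\le B$. Then

$$A_n^\omega(s)=\sum_{j<n}a_j,\qquad\zeta_j(A_l^{T^j\omega})=a_j+\dots+a_{j+l-1}.$$

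Scan the indices from $j=0$, continuing as long as $j\le n-m$. If $T^j\omega\notin D_m$, remove a segment that starts at $j$, has length $l\le m$, and has sum less than $lK'$. Such a segment exists by the definition of $D_m$. If $T^j\omega\in D_m$, remove the single index $j$. Fewer than $m$ indices remain at the end, so

$$A_n^\omega(s)\le nK'+B\,\#\{j<n:T^j\omega\in D_m\}+Bm .$$

The right-hand side does not depend on $s$, and its mean over $\omega$ is $nK'+nB\,\mathbf P(D_m)+Bm$. Choose $m$, and then $n$, so that this mean is at most $nk(\lambda+3\epsilon)$. For some $\omega$, the first $n$ seeds then form a deterministic $nk$-plan $\tau$ with $\alpha_\tau\le nk(\lambda+3\epsilon)$ everywhere. Repeating $\tau$ gives (9) with period $nk$ and with $3\epsilon$ in place of $\epsilon$. $\square$

We can now state the main theorem.

**THEOREM 2.1.** *Under Assumptions 1.1 and 1.2, the function $J_-^*$ attains a finite maximum $\lambda$ on $\mathcal P_W$, and the following hold.*

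(a) *For every $\epsilon>0$, some restart controller $\pi$ satisfies (9), and hence $J_+^\pi\le\lambda+\epsilon$ on $\mathcal P_W$. If the POMDP is dominated, $\pi$ can be chosen deterministic.*

(b) *Some policy $\pi^*$ satisfies $J_+^{\pi^*}\le\lambda$ on $\mathcal P_W$.*

(c) *$\bar J_+^*\le\lambda$ on $\mathcal P_W$.*

*In particular, the minimax equality (3) holds.*

PROOF. Let $\lambda$ be as in Lemma 2.3. Propositions 2.2 and 2.3 give (a) and (b). In particular $J_-^*\le\lambda$ on $\mathcal P_W$, and equality holds at the distribution $\xi^*$ of Proposition 2.1.

For (c), let $\xi\in\mathcal P_W$ and apply Lemma 2.4 with $\nu=\xi$. Since $J_{nk}^{\pi_\omega}(\xi)\le\xi(A_n^\omega)+\xi(W)$ and $g\ge0$, almost every $\pi_\omega$ satisfies $J_+^{\pi_\omega}(\xi)\le\lambda+\epsilon$. These policies are deterministic, and $\epsilon$ is arbitrary. $\square$

**COROLLARY 2.1.** *Let Assumptions 1.1 and 1.2 hold, and let $J_-^*$ be constant on $\mathcal P_W$. Then $J_-^*=J_+^*=\bar J_-^*=\bar J_+^*$ on $\mathcal P_W$. For every $\epsilon>0$, one controller, which is both an FSC and a finite-history controller, is $\epsilon$-optimal for all $\xi\in\mathcal P_W$. It can be chosen deterministic if the POMDP is dominated. Moreover, one policy is exactly optimal for all $\xi\in\mathcal P_W$.*

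REMARK 2.1. If $\mathcal S$ is finite, both assumptions and domination hold automatically. Corollary 2.1 therefore contains Theorem 2.1 and Corollary 2.1 of [16]. Even in that case it gives more, since the controller is an FSC also when $\mathcal Y$ and $\mathcal U$ are infinite.

REMARK 2.2. A bounded solution of the constant average cost optimality equation makes $J_-^*$ constant. Corollary 2.1 therefore applies to the compact, total variation continuous models for which Demirci et al. [4] obtain such a solution. It gives deterministic finite-history controllers for them without the additional filter stability hypothesis. Our controllers, like those of [16], count time modulo $k$, whereas the finite-window policies of [4] are time invariant.

When $J_-^*$ is not constant, one may ask for an FSC tailored to a given $\xi$. Such an FSC need not exist on a compact state space (Example 3.2). It does exist under the following assumption, which is in force for the rest of this section.

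ASSUMPTION 2.1. *The spaces $\mathcal S$ and $\mathcal U$ are compact metric, $g$ is continuous, and $(s,u)\mapsto Q(\cdot\mid s,u)$ is continuous in total variation. Moreover, $\mathcal S$ is partitioned into finitely many Borel cells such that, for every $u$, the measures $Q(\cdot\mid s,u)$ and $Q(\cdot\mid s',u)$ have the same null sets whenever $s$ and $s'$ lie in the same cell.*

Every finite POMDP satisfies this assumption, with single states as cells. A model with strictly positive joint densities needs only one cell.

For any $\pi$, the laws of $(U_0,S_1,Y_1,U_1,\dots)$ from $s$ and from $s'$ differ in total variation by at most $\max_u\|Q(\cdot\mid s,u)-Q(\cdot\mid s',u)\|$. They have the same null sets if $s$ and $s'$ lie in the same cell. This has two consequences.

First, the functions $s\mapsto J_k^\pi(s)/k$ and $s\mapsto J_+^\pi(s)$, over all $\pi$ and $k$, form a bounded equicontinuous family. This family is totally bounded in the supremum norm.

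Second, if we put

$$\Gamma=\limsup_{k\to\infty}\frac1k\sum_{t<k}g(S_t,U_t),\qquad\gamma^\pi(s)=\mathbb P_s^\pi\text{-}\operatorname*{ess\,sup}\Gamma,$$

then $\gamma^\pi$ is constant on each cell.

We will show that an FSC can nearly match $\gamma^\pi$. Between periods it remembers only a *label*, which is a rounded version of such a function. Labels play the role of the super-supports of Chatterjee et al. [3].

Let $\mathcal L$ be a finite set of real functions on $\mathcal S$ that are constant on cells. A *labeled $k$-stage policy* is a deterministic policy $\pi$ together with a Borel map $h\mapsto\ell_h\in\mathcal L$ on histories of length $k$. Its *ceiling* is the function

$$c(s)=\mathbb P_s^\pi\text{-}\operatorname*{ess\,sup}\ \ell_{H_k}(S_k).$$

Ceilings are constant on cells and take values in a fixed finite set, so only finitely many are possible.

LEMMA 2.5. *For every labeled $k$-stage policy $\pi$ and $\epsilon>0$, there is a deterministic $k$-plan $\tau$, with a label at each leaf, that has the same ceiling and satisfies $J_k^\tau(s)\le J_k^\pi(s)+k\epsilon$ for all $s$.*

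PROOF. The case $k=0$ is trivial. Let $\pi$ be a labeled $(k+1)$-stage policy with first control $u$. Let $f_y$ and $c_y$ be the $k$-stage cost function and the ceiling of its continuation after $(u,y)$. Then

$$J_{k+1}^\pi(s)=g(s,u)+\int f_y(s')\,Q(ds',dy\mid s,u),\qquad c(s)=Q(\cdot\mid s,u)\text{-}\operatorname*{ess\,sup}\ c_y(s').$$

The Borel map $y\mapsto f_y$ has totally bounded range, and the Borel map $y\mapsto c_y$ has finite range. Partition $\mathcal Y$ into finitely many nonempty Borel sets, on each of which $c_y$ is constant and $f_y$ varies by at most $\epsilon$ in norm.

Choose a point $y_i$ in each set. Let $\tau$ apply $u$ and, on the $i$th set, continue with the plan that the induction hypothesis provides for the continuation after $(u,y_i)$. The two displayed formulas give the claim. $\square$

PROPOSITION 2.4. *For every $\pi\in\Pi$ and $\epsilon>0$, there is a deterministic FSC $\hat\pi$ with $J_+^{\hat\pi}(s)\le\gamma^\pi(s)+3\epsilon$ for all $s$.*

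PROOF. By drawing its randomization in advance, write $\pi$ as a mixture of deterministic policies $\pi'$. For a fixed $s$, almost every $\pi'$ satisfies $\gamma^{\pi'}(s)\le\gamma^\pi(s)$. Taking one $s$ from each cell, we find a deterministic $\pi'$ with $\gamma^{\pi'}\le\gamma^\pi$ everywhere. So we may assume that $\pi$ is deterministic.

For a deterministic policy $\pi'$, let $\ell^{\pi'}$ be $\gamma^{\pi'}$ rounded up to a multiple of $\epsilon$. The set $\mathcal L$ of all these functions is finite. For each $\ell\in\mathcal L$, choose a deterministic policy $\pi_\ell$ with $\ell^{\pi_\ell}=\ell$.

By the reverse Fatou lemma, $J_+^{\pi_\ell}(s)\le\ell(s)$ for all $s$. Equicontinuity and a finite net in each cell then give one $k$ such that $J_k^{\pi_\ell}(s)\le k(\ell(s)+\epsilon)$ for all $s$ and $\ell$.

Label each history $h$ of length $k$ for $\pi_\ell$ with $\ell^{\pi_\ell[h]}$. This is a Borel map, since an essential supremum is a limit of $L^p$ norms. The variable $\Gamma$ does not depend on the first $k$ stages, so conditioning on these stages gives

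$$\gamma^{\pi_\ell[H_k]}(S_k)\le\gamma^{\pi_\ell}(s),\qquad\mathbb P_s^{\pi_\ell}\text{-almost surely}.$$

The ceiling is therefore at most $\ell$. Lemma 2.5 yields a labeled deterministic plan $\tau_\ell$ with ceiling at most $\ell$ and cost at most $k(\ell+2\epsilon)$.

Let $\hat\pi$ start with the label $\ell_0=\ell^\pi$. In period $j$, it executes $\tau_{\ell_j}$ and takes the label of the leaf reached as $\ell_{j+1}$. This is a deterministic FSC. From any initial state $s$, the ceiling bound gives $\ell_j(S_{jk})\le\ell_0(s)$ almost surely for all $j$. Each period thus has expected cost at most $k(\ell_0(s)+2\epsilon)\le k(\gamma^\pi(s)+3\epsilon)$. $\square$

It remains to pass from essential suprema to expectations. Following Renault and Venel [10] and Venel and Ziliotto [15], we do so by means of an invariant distribution of beliefs.

**THEOREM 2.2.** *Under Assumption 2.1, for every $\xi\in\mathcal P(\mathcal S)$ and $\epsilon>0$ there is a deterministic FSC $\pi$ with $J_+^\pi(\xi)\le J_-^*(\xi)+\epsilon$. In particular, $J_-^*=J_+^*$. The FSC can be chosen independently of $\xi$ for every $\epsilon>0$ if and only if $J_-^*$ is affine.*

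PROOF. Define

$$F(\zeta)=\inf\Big\{\int J_+^\pi(s)\,\zeta(ds):\pi\text{ a deterministic FSC}\Big\}.$$

By the reverse Fatou lemma, $J_+^\pi(\zeta)\le\int J_+^\pi(s)\,\zeta(ds)$. For the first claim it therefore suffices to prove $F\le J_-^*$.

By total boundedness, for each $\delta>0$ a finite list of FSCs attains $F$ within $\delta$ at every $\zeta$. Hence $F$ is continuous. Consider the FSC that applies $u$, observes $y$, and then runs the member of this list that is best for $\phi(\zeta,u,y)$. Applying the reverse Fatou lemma to it and letting $\delta\to0$, we obtain

$$F(\zeta)\le\int F(\phi(\zeta,u,y))\,q(dy\mid\zeta,u),\qquad\forall\zeta,u.\tag{12}$$

Next, the law of $\phi(\zeta,u,Y_1)$ is weakly continuous in $(\zeta,u)$. Indeed, let $(\zeta_n,u_n)\to(\zeta,u)$. The functions $Q(A\mid\cdot,\cdot)$, for Borel $A$, are equicontinuous, so the corresponding laws $R_n$ and $R$ of $(S_1,Y_1)$ satisfy $\|R_n-R\|\to0$. For continuous $f$,

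$$\int\big|\phi(\zeta_n,u_n,y)(f)-\phi(\zeta,u,y)(f)\big|\,q(dy\mid\zeta,u)\le2\|f\|_\infty\|R_n-R\|.$$

So the posteriors converge in probability while the observation laws converge in total variation, which proves the assertion.

Fix $\xi$ and $\pi\in\Pi$, and let $\xi_t$ be the conditional law of $S_t$ given $H_t$. Average the laws of $(\xi_t,U_t)$ over $t<k$. By compactness, these averages converge along a sequence of $k$ for which $J_k^\pi(\xi)/k\to J_-^\pi(\xi)$. Write the limit as $\Lambda(d\zeta)\,\sigma(du\mid\zeta)$.

Shifting the time average by one stage changes it by at most $2/k$ in total variation. By the continuity just proved, $\Lambda$ is therefore invariant for the belief process controlled by $\sigma$. Continuity of $g$ and $F$, together with (12), gives

$$\iint\zeta(g(\cdot,u))\,\sigma(du\mid\zeta)\,\Lambda(d\zeta)=J_-^\pi(\xi),\qquad F(\xi)\le\int F\,d\Lambda.\tag{13}$$

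Let $\sigma_\zeta\in\Pi$ be the policy that sets $\zeta_0=\zeta$, draws $U_t$ from $\sigma(\cdot\mid\zeta_t)$, and updates $\zeta_{t+1}=\phi(\zeta_t,U_t,Y_{t+1})$. Draw $\zeta_0$ from $\Lambda$ and $S_0$ from $\zeta_0$, and run this policy. The process $(S_t,\zeta_t,U_t)$ is then stationary. By Birkhoff's theorem and (13), $E\Gamma=J_-^\pi(\xi)$.

Put $e(s,\zeta)=E_s^{\sigma_\zeta}\Gamma$. By the Markov property, $e(S_t,\zeta_t)$ is the conditional expectation of $\Gamma$ given everything that precedes $U_t$. It thus converges to $\Gamma$ in $L^1$. By stationarity and the shift invariance of $\Gamma$, the quantity $E|e(S_t,\zeta_t)-\Gamma|$ does not depend on $t$, so it is zero.

Hence $\Gamma=e(S_0,\zeta_0)$ almost surely, and $\gamma^{\sigma_\zeta}(s)=e(s,\zeta)$ for $\zeta(ds)\Lambda(d\zeta)$-almost every $(s,\zeta)$. Proposition 2.4 gives $F(\zeta)\le\zeta(\gamma^{\sigma_\zeta})$ for every $\zeta$. By (13),

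$$F(\xi)\le\int\zeta(\gamma^{\sigma_\zeta})\,\Lambda(d\zeta)=E\Gamma=J_-^\pi(\xi).$$

This proves the first claim and shows that $F=J_-^*=J_+^*$.

Suppose that $F$ is affine. By continuity, $F(\xi)=\int F(s)\,\xi(ds)$. Choose $s_1,\dots,s_n$ so that for each $s$ there is an $s_i$ at which all the functions $J_+^\pi$, and hence $F$, are within $\epsilon$ of their values at $s$. Take a deterministic FSC $\pi$ that attains $F$ within $\epsilon/n$ at the uniform distribution on these points.

The differences $J_+^\pi(s_i)-F(s_i)$ are nonnegative and sum to at most $\epsilon$, so each is at most $\epsilon$; this is the interior point argument of [16]. Thus $J_+^\pi(s)\le F(s)+3\epsilon$ for all $s$. Integrating gives $J_+^\pi(\xi)\le F(\xi)+3\epsilon$ for all $\xi$.

Conversely, suppose that for every $\epsilon$ one policy is $\epsilon$-optimal for all $\xi$. Then $F$ is a uniform limit of the convex functions $\xi\mapsto J_+^\pi(\xi)$, so it is convex. It is also concave, being an infimum of linear functions. $\square$

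## 3. Examples.

We begin with a model covered by Corollary 2.1 in which the state dynamics neither contract nor mix, and are not continuous in total variation.

EXAMPLE 3.1. Let $\mathcal S=\mathbb R/\mathbb Z$, let $\mathcal U$ be finite, and let $g$ be any continuous cost. The state moves by $S_{t+1}=S_t+a_{U_t}$, where $a=a_{u_0}$ is irrational for some control $u_0$. The observations are binary, with

$$\mathbb P(Y_t=1\mid S_t)=(2+\cos2\pi S_t)/4 .$$

Assumption 1.1 holds and $\mathcal S$ is compact. We show that $J_-^*$ is constant.

While $u_0$ is applied, $n^{-1}\sum_{t\le n}Y_te^{-2\pi\mathrm ita}$ converges almost surely to $e^{2\pi\mathrm iS_0}/8$. The controller can therefore estimate the state to any accuracy. Given a target $s$ and $\delta>0$, it can then continue with $u_0$ until its estimate is close to $s$. This brings the state within $\delta$ of $s$, in bounded time and with probability at least $1-\delta$.

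From then on, let it apply the controls that a given policy generates on a simulated copy of the system started at $s$. The distance between the true and simulated states never changes. Letting $\delta\to0$ gives $J_-^*(\xi)\le\inf_sJ_-^*(s)$ for every $\xi$, and Fatou's lemma gives the reverse inequality. Hence one FSC is $\epsilon$-optimal for all initial distributions. $\square$

The next example shows that the theorem of [3] does not extend to all weakly continuous models on compact state spaces.

EXAMPLE 3.2. Let $S_{t+1}=S_t+a$ on $\mathbb R/\mathbb Z$, with $a$ irrational. Let there be a single observation, and let $\mathcal U=\{-1,1\}$ and $g(s,u)=1+u\cos2\pi s$. By equidistribution, $J_\pm^*(s)=1-2/\pi$ for every $s$. From the uniform distribution, every policy has average cost 1.

The internal state of an FSC is here a finite Markov chain independent of $S_0$. So $EU_t$ is a periodic sequence plus a sequence tending to zero. Since $a$ is irrational, the averages of $(EU_t)\cos2\pi(s+ta)$ tend to zero.

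Every FSC therefore has average cost 1 from every initial distribution. The bound $\lambda=1$ of Theorem 2.1 cannot be improved at any $\xi$, even by an FSC designed for that $\xi$. $\square$

Neither Assumption 1.1 nor Assumption 1.2 can be omitted from Corollary 2.1, even with countably many states and finitely many observations and controls.

EXAMPLE 3.3. The system runs through rounds $n=1,2,\dots$, and round $n$ has $2n$ stages. At its start, a word $x\in\{0,1\}^n$ is drawn uniformly. The first $n$ observations of the round are the letters of $x$, and the last $n$ are blank. At the $i$th blank stage, the control $u\in\{0,1\}$ costs 1 if $u\ne x_i$. All other costs are zero. The state consists of $n$, $x$, and the position in the round.

The policy that replays the last word it has seen pays nothing after its initial round. Thus $J_-^*\equiv0$.

Consider an FSC with $m$ internal states. Given $x$ and the internal state $z$ after the last letter, the expected cost of the round is $e_z(x)=\sum_i|x_i-p_{z,i}|$, where $p_{z,i}$ is the probability of choosing 1 at the $i$th blank. For fixed $z$ and uniform $x$, this has mean $n/2$ and variance at most $n/4$. The expected cost of the round is thus at least

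$$E\min_ze_z(x)\ge n/2-m\sqrt n/2 .$$

Every FSC has average cost at least $1/4$.

With the discrete topology on $\mathcal S$, this model satisfies Assumption 1.1. With a compact metrizable topology on the same countable set, it satisfies Assumption 1.2 with $W=0$. It is dominated in both cases. $\square$

Finally, in contrast with the finite case, randomization can be indispensable when the model is not dominated.

EXAMPLE 3.4. Let $\mathcal S$ consist of the compact space of binary sequences $x=(x_0,x_1,\dots)$ and an isolated absorbing state $*$. Let there be a single observation, and let $\mathcal U=\{0,1\}$. From $x$, the control $u=x_0$ leads to $(x_1,x_2,\dots)$, and the other control leads to $*$. The cost is 0 at $*$ and 1 elsewhere. Assumptions 1.1 and 1.2 hold.

Tossing a fair coin at every stage has expected total cost at most 2, so $J_-^*\equiv0$. A deterministic policy, however, is a fixed binary sequence $x$, and from the initial state $x$ it pays 1 forever. For $\epsilon<1$, no deterministic policy is $\epsilon$-optimal for all initial distributions, however much memory it has. $\square$

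## 4. Concluding remarks.

The theorem of Yu and Bertsekas rests on two hypotheses: a finite state space and a constant optimal cost. By [3], the second is unnecessary in a finite POMDP if the controller may depend on the initial distribution. Corollary 2.1 shows that the first can be replaced by weak continuity together with compactness or drift, with no further condition on the filter. Example 3.2 shows that these two relaxations cannot be combined in general, and Theorem 2.2 identifies a class of infinite models in which they can.

Our proofs rely on compactness and give no bound on the size of the controller. It would be useful to have such bounds in terms of the model. Two other questions remain open. One is to find the weakest condition that can replace the finite partition in Assumption 2.1. The other is to treat systems that are stable only under feedback, where (1) fails and where finite-history controllers with infinitely many control values are the natural candidates.
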